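# Mean-subtracted Companion DMD misses every decaying eigenvalue of a finite Koopman-invariant dictionary

Claude

*Autonomous unpublished manuscript*

**Abstract.** Removing the temporal mean can reduce the Companion form of Dynamic Mode Decomposition (DMD) to a Discrete Fourier Transform (DFT). For noise-free data from a Koopman-invariant dictionary with $r$ modes, over-sampling is known to prevent this. We ask whether the method then finds the Koopman eigenvalues.

For decaying eigenvalues it never does. Whatever the number of snapshots and the rest of the spectrum, no computed eigenvalue comes closer than $(1-|\lambda|)^2/(101(r+1)|1-\lambda|)$ to a Koopman eigenvalue $\lambda$ with $|\lambda|<1$. This radius is optimal up to an absolute constant, for every such $\lambda$ and every $r\ge2$. When all non-constant modes decay, the computed spectrum returns to the DFT grid as the record grows.

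The main tool is an inequality of independent interest: the partial autocorrelation at lag $k$ of any moving-average process of order $s$ is at most $7s/k$ in modulus.

## 1. Introduction

The Koopman operator describes a nonlinear system through the linear evolution of its observables. Its eigenvalues give the frequencies, growth rates and decay rates in a time series. Dynamic Mode Decomposition (DMD) estimates them from snapshots [10, 11]. In its original form, DMD expresses the last snapshot through the preceding $n$ and returns the eigenvalues of the resulting Companion matrix.

The temporal mean is often removed first. Chen, Tu and Rowley [2] found that this can force the computed eigenvalues to be roots of unity, whatever the data. Hirsh, Harris, Kutz and Brunton [5] showed that the rank hypothesis behind that result can fail, and proposed a different centering for SVD-based DMD. Seenivasaharagavan, Korda, Arbabi and Mezić [12] then determined when the collapse occurs for a Koopman-invariant dictionary with $r$ modes. It always occurs for $n<r$ and never for $n>r$. They also proved that, without mean subtraction, $n\ge r$ gives exact recovery of the Koopman eigenvalues.

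These results suggest that mean subtraction is harmless once there are enough snapshots. However, they do not say where the eigenvalues go after leaving the roots of unity. Our main result (Theorem 4.4) shows that they do not go to the decaying part of the spectrum.

**Theorem 1.1.** *Suppose a Koopman-invariant dictionary is observed without noise along a trajectory that excites $r$ distinct Koopman eigenvalues. Let $\lambda$ be one of them, with $|\lambda|<1$. For every number of snapshots, every eigenvalue $z$ of mean-subtracted Companion DMD satisfies*
$$|z-\lambda|\ \ge\ \frac{(1-|\lambda|)^2}{101\,(r+1)\,|1-\lambda|}.$$
*For every $\lambda$ and every $r\ge 2$, this is optimal up to an absolute constant.*

The other eigenvalues may be clustered, neutral or unstable, and may even be chosen to suit the record length. This uniformity is the main difficulty. We obtain it from a bound on the reflection coefficients of a polynomial weight that depends only on the degree of the weight (Theorem 4.5).

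We also describe long records for a fixed spectrum. Growing eigenvalues, and neutral ones other than $1$, are recovered in the limit (Theorem 4.6). If all non-constant modes decay, the whole computed spectrum lies within $O(\log n/n)$ of the DFT grid (Theorem 4.7). Yet the "relative distance to DFT" of [12] tends to its largest possible value.

Sections 2 and 3 fix the notation and review earlier work. Section 4 states the results, Section 5 gives two exact examples, and Section 6 lists open questions. The proofs are in the appendices.

## 2. Notation

Matrices and vectors are bold, and $\mathbf A^\dagger$ is the Moore–Penrose pseudo-inverse. The null space of $\mathbf A$ is $\mathcal N(\mathbf A)$, and $\mathcal P_{\mathcal W}$ is the orthogonal projector onto $\mathcal W$. The model order is $n\ge1$, and the number of snapshots is $N=n+1$.

We identify $\mathbb C^{N}$ with the space $\Pi_n$ of polynomials of degree at most $n$. Integrals are over $z=e^{i\theta}$ with respect to $d\theta/2\pi$. Thus $\langle f,g\rangle=\int f\bar g$ is the standard inner product of coefficient vectors. We write $\|f\|_1$ for the sum of the moduli of the Taylor coefficients of $f$. The vector $\mathbf 1_N$ corresponds to
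$$D(z)=1+z+\dots+z^n=\frac{1-z^N}{1-z},$$
whose zeros form the *DFT grid*.

## 3. Preliminaries

### 3.1. Data with finitely many Koopman modes

**Definition 3.1 ($r$-mode time series).** A snapshot matrix $\mathbf Z\in\mathbb C^{m\times N}$ is an *$r$-mode time series* with spectrum $\Lambda=\{\lambda_1,\dots,\lambda_r\}$ if the $\lambda_i$ are distinct and
$$\mathbf Z=\mathbf C\,\boldsymbol\Theta,\qquad \boldsymbol\Theta=[\lambda_i^{\,j}]_{1\le i\le r,\ 0\le j\le n},$$
where $\mathbf C$ has full column rank.

This is the setting of [12]. Suppose the dictionary lies in the non-redundant span of $r$ Koopman eigenfunctions with distinct eigenvalues, none of which vanishes at the initial state. By [12, Section 4.3 and Appendices B and D], Definition 3.1 then holds in each of the following cases:

1. The dictionary is Koopman invariant.
2. The data are linearly consistent and $n\ge r$.
3. At least $r-1$ time delays are taken. Here $\mathbf Z$ is the delay-embedded matrix and $n$ is its model order.

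We call $\lambda$ *decaying*, *neutral* or *growing* according as $|\lambda|$ is less than, equal to or greater than $1$. To $\Lambda$ we attach
$$a(z)=\prod_{\zeta\in\Lambda\cup\{1\}}(z-\zeta),\qquad B(z)=\prod_{|\lambda_i|<1}\frac{z-\lambda_i}{1-\bar\lambda_i z},\qquad M=\prod_{i}\max(1,|\lambda_i|).\tag{3.1}$$
The degree of $a$ is denoted by $s$, so $s\in\{r,r+1\}$.

### 3.2. Mean-subtracted Dynamic Mode Decomposition (μDMD)

Remove the mean and split off the last column:
$$\mathbf Z_{\rm ms}=\mathbf Z\Big(\mathbf I-\tfrac1N\mathbf 1_N\mathbf 1_N^T\Big)=[\,\mathbf X_{\rm ms}\ |\ \mathbf z_{\rm ms}\,],\qquad \mathbf c=\mathbf X_{\rm ms}^\dagger\,\mathbf z_{\rm ms}.$$
The μDMD eigenvalues are those of the Companion matrix with last column $\mathbf c$. They are the zeros of
$$p_n(z)=z^n-\sum_{j=1}^n c_jz^{j-1},$$
and we denote their multiset by $\sigma_n$.

The method is *equivalent to a DFT* when $p_n=D$. It is shown in [12] that $\mathbf c=-\mathbf 1_n+\mathcal P_{\mathcal N(\mathbf X_{\rm ms})}\mathbf 1_n$. The departure from a DFT is measured there by
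$$d_n=\frac{\|\mathcal P_{\mathcal N(\mathbf X_{\rm ms})}\mathbf 1_n\|}{\sqrt n}=\frac{\|p_n-D\|}{\sqrt n}\in[0,1].$$

### 3.3. Orthogonal polynomials on the unit circle

Let $w=|a|^2$ for a non-zero polynomial $a$, and put $\langle f,g\rangle_w=\int f\bar g w$. Let $\Phi_k$ be the monic orthogonal polynomials and $\varphi_k=\kappa_k\Phi_k$, $\kappa_k>0$, the orthonormal ones. Write $\varphi_k^*(z)=z^k\overline{\varphi_k(1/\bar z)}$, and likewise for $\Phi_k^*$. The *reflection coefficients* are $\gamma_k=\Phi_k(0)$, $k\ge1$. The modulus of $\gamma_k$ equals that of the lag-$k$ partial autocorrelation of the moving-average process with spectral density $w$.

We use the following standard facts [13]. We have $|\gamma_k|<1$, the sequence $\kappa_k$ is non-decreasing, and $\varphi_k^*$ is $w$-orthogonal to $z\Pi_{k-1}$. Moreover,
$$\Phi_k=z\Phi_{k-1}+\gamma_k\Phi_{k-1}^*,\tag{3.2}$$
$$|\varphi_k^*(z)|^2-|\varphi_k(z)|^2=(1-|z|^2)\sum_{j<k}|\varphi_j(z)|^2.\tag{3.3}$$

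These polynomials are known to govern minimum-norm linear prediction without mean subtraction. There the true eigenvalues are always roots, and only the extraneous roots are in question; see Kumaresan [8] and Usevich [15].

For a fixed weight, the behaviour of $\gamma_k$ is well understood. It decays exponentially if $w$ has no zeros on the circle; see, for example, [6]. If there are such zeros, Martínez-Finkelshtein, McLaughlin and Saff [9] give its term of order $1/k$, along with the asymptotics of $\Phi_k$. The errors in these results depend on the weight.

Two earlier uniform results are closest to ours. Fahs [4] estimates $\kappa_k$ and Toeplitz determinants uniformly in the positions of a fixed number of singularities on the circle. Erdélyi and Nevai [3] estimate Christoffel functions on an interval with constants depending only on the degree of the weight. We need a bound on $\gamma_k$ itself that holds for all $k$ and all positions of the zeros, and that is linear in the degree. We know of no earlier bound of this kind.

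## 4. Locating the μDMD eigenvalues

Except in Theorem 4.5, $\mathbf Z$ is an $r$-mode time series and $a,B,M,s$ are as in (3.1).

### 4.1. The characteristic polynomial

**Lemma 4.1.** *If $n<s$, then $p_n=D$. If $n\ge s$ and $k=n-s$, then*
$$\Big(\frac1N+\kappa_k^2\Big)\,p_n=\frac DN+q_n,\qquad q_n:=\kappa_k\,a\,\varphi_k.\tag{4.1}$$
*In particular, $\sigma_n=\sigma_n(\Lambda)$ depends only on $\Lambda$ and $n$.*

**Corollary 4.2.** *For $n\ge s$, the following hold.*

1. *We have $d_n^2=N^2\kappa_k^2/\big(n(1+N\kappa_k^2)\big)$. For fixed $\Lambda$, $d_n\to1$.*
2. *The polynomial $p_n-p_n(1)D/N$ is a non-zero multiple of $a\Phi_k$, and so vanishes at every Koopman eigenvalue.*

*Proof of both statements.* See Appendix A.

By the first part, $d_n$ does not change when delays are added beyond $r-1$ at a fixed model order. The blurring of $d_n$ at large delays, left as a question in [12, Section 6], is therefore absent in exact arithmetic without truncation.

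The second part gives a repair: subtract from the coefficients of $p_n$ their own average before finding the roots.

### 4.2. An excluded disc around each decaying eigenvalue

Formula (4.1) looks like a small perturbation of $q_n$, which has the correct roots. Inside the unit disc, however, $q_n$ is itself of size $O(1/N)$. The perturbation never becomes negligible there.

**Theorem 4.3 (Exclusion).** *For every $n\ge1$, each $z\in\sigma_n$ with $|z|<1$ satisfies*
$$|B(z)|\ \ge\ \frac{M}{50\,s}\cdot\frac{1-|z|}{|1-z|}.$$

*Proof.* See Appendix C.

The decaying eigenvalues act together through $B$. For example, suppose $J$ of them lie in the disc $|z|\le\frac12$. Then $|B|\le(4/5)^J$ on that disc. If $(5/4)^J>150(r+1)$, the disc contains no μDMD eigenvalue for any $n$.

For a single eigenvalue, we can determine how close μDMD can ever come.

**Theorem 4.4 (The sharp radius).** *For $|\lambda|<1$, let*
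$$\Delta_r(\lambda)=\inf\big\{\operatorname{dist}(\lambda,\sigma_n(\Lambda)):\ n\ge1,\ \lambda\in\Lambda,\ \#\Lambda=r\big\}.$$
*Then*
$$\frac1{101(r+1)}\cdot\frac{(1-|\lambda|)^2}{|1-\lambda|}\ \le\ \Delta_r(\lambda)\ \le\ \frac2{r-1}\cdot\frac{(1-|\lambda|)^2}{|1-\lambda|}.$$
*The lower bound holds for $r\ge1$ and the upper bound for $r\ge2$.*

*Proof.* See Appendix C.3 for the lower bound and Appendix D.2 for the upper bound.

### 4.3. A degree bound for reflection coefficients

Theorem 4.3 rests on the following inequality.

**Theorem 4.5.** *Let $a$ be any polynomial of degree $s\ge1$. The reflection coefficients of $|a|^2$ satisfy*
$$|\gamma_k|\le\frac{7s}{k}\qquad\text{for all }k\ge1.$$

*Proof.* See Appendix B.

The order $s/k$ cannot be improved. Take $a=z^s-1$ and $k=js$. A polynomial is divisible by $a$ exactly when its coefficients sum to zero in each residue class modulo $s$. The least-norm monic multiple of degree $k+s$ is therefore
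$$a\Phi_k=z^{k+s}-\frac{1+z^s+\dots+z^{js}}{j+1},$$
which gives $\gamma_k=s/(k+s)$.

### 4.4. Long records

We now fix $\Lambda$ and let $n\to\infty$. Constants may depend on $\Lambda$.

**Theorem 4.6 (Which eigenvalues are recovered).** *Let $\lambda\in\Lambda\setminus\{1\}$. Then*
$$\operatorname{dist}(\lambda,\sigma_n)\to0\iff|\lambda|\ge1.$$
*The distance is $O(n^{-2})$ if $\lambda$ is neutral and $O(n^{-1})$ if it is growing.*

*Proof.* See Appendix D.3.

The next result covers data that relax to a steady state.

**Theorem 4.7 (Return to the DFT).** *Suppose $\Lambda\setminus\{1\}$ is non-empty and lies in the open unit disc. There is a constant $C$ such that, for all large $n$, every $z\in\sigma_n$ satisfies*
$$\frac{\log n-C}{n}\le1-|z|\le\frac{2\log n}{n}.$$
*Moreover, $\sigma_n$ can be listed as $z_1,\dots,z_n$ with*
$$\big|z_j-e^{2\pi ij/N}\big|\le C\,\frac{\log n}{n}.$$

*Proof.* See Appendix D.4.

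Since $d_n\to1$ for the same data, a large relative distance to DFT does not certify that the computed eigenvalues are informative.

## 5. Two exact examples

### 5.1. A single transient

Let $\mathbf Z=[1\ 0\ \cdots\ 0]$, so that $\Lambda=\{0\}$. Without mean subtraction, DMD returns the polynomial $z^n$. With it, a direct calculation gives
$$p_n(z)=z^n+\frac{n-z-\dots-z^{n-1}}{n^2+n-1}.$$
The geometric mean of the moduli of its roots is $\big(n/(n^2+n-1)\big)^{1/n}$. This is about $0.63$, $0.79$ and $0.95$ for $n=2$, $10$ and $100$. All three cases are over-sampled, and the true eigenvalue is $0$.

### 5.2. A transient and an oscillation

Let $\Lambda=\{0,-1\}$. Formula (D.2) below gives
$$D+Nq_n=1+(-1)^n\frac z{1+z}+o(1)$$
locally uniformly in the open unit disc. Along odd $n$, the eigenvalues leave every compact subset of that disc. Along even $n$, one of them converges to $-\frac12$, which is not a Koopman eigenvalue. An estimate can thus settle down under repeated doubling of the model order and still be wrong.

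## 6. Conclusions and future work

For $r$-mode time series, over-sampling ends the exact equivalence of μDMD and the DFT but does not restore decay rates. Each decaying eigenvalue is surrounded by a disc that no record length or delay embedding can penetrate. The information remains in the fitted model, and Corollary 4.2 retrieves it.

These results concern the Companion formulation with exact data. They make no claim about SVD-based DMD or the centering of [5]. We have not treated noise, rank truncation or non-invariant dictionaries. The best constants in Theorems 4.4 and 4.5 are also open.

## Appendix A. Proof of Lemma 4.1 and Corollary 4.2

**The null space.** For $f\in\Pi_n$ we have $\mathbf Zf=\mathbf C[f(\lambda_i)]_{i=1}^r$ and $\mathbf Z_{\rm ms}f=\mathbf Z(f-f(1)D/N)$. The polynomial $f-f(1)D/N$ vanishes at $1$, and $\mathbf C$ is injective. Hence
$$\mathcal N(\mathbf Z_{\rm ms})=\mathbb CD\oplus\mathcal V_n,\qquad\mathcal V_n=\{f\in\Pi_n:\ a\text{ divides }f\}.$$
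The sum is orthogonal because $\langle f,D\rangle=f(1)$.

**The least-norm solution.** Solutions of $\mathbf X_{\rm ms}\mathbf c=\mathbf z_{\rm ms}$ correspond to monic polynomials of degree $n$ in this null space. One of them is $D$, so the system is consistent and $p_n$ is the one of least norm. By the Cauchy–Schwarz inequality, $p_n$ is a multiple of
$$\mathcal P_{\mathcal N(\mathbf Z_{\rm ms})}z^n=D/N+\mathcal P_{\mathcal V_n}z^n.$$

If $n<s$, then $\mathcal V_n=\{0\}$. Otherwise $a\varphi_0,\dots,a\varphi_k$ is an orthonormal basis of $\mathcal V_n$, and only its last element contains $z^n$. Thus $\mathcal P_{\mathcal V_n}z^n=q_n$. Comparing leading coefficients gives (4.1).

**The corollary.** The difference $D-p_n$ lies in the null space and has no $z^n$ term, so it is orthogonal to $p_n$. Also $\|p_n\|^2=(1/N+\kappa_k^2)^{-1}$ by (4.1). Therefore
$$\|D-p_n\|^2=N-\frac{N}{1+N\kappa_k^2}=\frac{N^2\kappa_k^2}{1+N\kappa_k^2}.$$
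Since $\kappa_k\ge\kappa_0>0$, we get $d_n\to1$. Evaluating (4.1) at $1$ gives $p_n(1)=(1/N+\kappa_k^2)^{-1}$, and hence $p_n-p_n(1)D/N=p_n(1)q_n$. ∎

## Appendix B. Proof of Theorem 4.5

We write $\gamma_k$ as a $k$-th Fourier coefficient and integrate by parts twice. Integration by parts against the weight is a classical source of identities for orthogonal polynomials; see [7]. Here a trace identity controls the resulting terms, wherever the zeros of $a$ lie.

Replacing a zero $\zeta$ outside the circle by $1/\bar\zeta$ multiplies $w$ by a constant, and so does not change $\gamma_k$. Also, $\gamma_k$ depends continuously on the zeros. We may therefore assume
$$w=\prod_{j=1}^s|z-\eta_j|^2,\qquad|\eta_j|<1.$$

Primes denote derivatives in $\theta$. Put $\mathcal E=-i\,d/d\theta$, which multiplies $z^j$ by $j$. Set
$$n=k+s,\qquad y=\varphi_k^*,\qquad g=\sqrt w\,y,\qquad\ell=\frac{w'}w,$$
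$$P_j=\frac{1-|\eta_j|^2}{|z-\eta_j|^2},\qquad P=\sum_jP_j.$$
Let $b_+=\prod(z-\eta_j)$, $b_-=\prod(1-\bar\eta_jz)$ and $u_\pm=b_\pm y$. On the circle $|b_\pm|^2=w$, so $g$, $u_+$ and $u_-$ have norm $1$.

**Step 1: A trace identity.** The space $b_-\Pi_k$ has the two orthonormal bases
$$\{b_-\varphi_0,\dots,b_-\varphi_k\}\quad\text{and}\quad\{u_-,\ zb_-\varphi_0,\dots,zb_-\varphi_{k-1}\}.$$
The sum of $\langle\mathcal Ef,f\rangle$ is the same over both. Multiplying a unit vector by $z$ increases this quantity by $1$. Hence
$$\langle\mathcal E(b_-\varphi_k),b_-\varphi_k\rangle=\langle\mathcal Eu_-,u_-\rangle+k.$$
On the circle $u_+=z^n\overline{b_-\varphi_k}$, so the left side equals $n-\langle\mathcal Eu_+,u_+\rangle$. Using also $0\le\mathcal E\le n$ on $\Pi_n$, we obtain
$$\sum_\pm\langle\mathcal Eu_\pm,u_\pm\rangle=s,\qquad\sum_\pm\|\mathcal Eu_\pm\|^2\le ns.\tag{B.1}$$

**Step 2: Passing to $g$.** Direct differentiation gives $\mathcal Eb_\pm/b_\pm=(s\pm P-i\ell)/2$. Therefore
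$$u_\pm=\frac{b_\pm}{\sqrt w}\,g,\qquad\mathcal Eu_\pm=\frac{b_\pm}{\sqrt w}\Big(\mathcal Eg+\frac{s\pm P}2\,g\Big),$$
and the prefactor has modulus $1$. The identity in (B.1) becomes $\langle\mathcal Eg,g\rangle=0$. By the parallelogram law, the inequality in (B.1) becomes
$$2\|g'\|^2+\tfrac12s^2+\tfrac12\|Pg\|^2\le ns.\tag{B.2}$$

**Step 3: The first derivative of the weight.** The function $y''$ lies in $z\Pi_{k-1}$, so $\int wy\overline{y''}=0$. Integrating by parts,
$$\int w|y'|^2+\int w\ell\,y\overline{y'}=0.$$
Expanding $\|g'\|^2=\int w|y'+\ell y/2|^2$ and using this identity gives $\|g'\|=\frac12\|\ell g\|$. Then (B.2) reads
$$\|\ell g\|^2+\|Pg\|^2\le s(2k+s).\tag{B.3}$$

**Step 4: The second derivative of the weight.** We have
$$\big(\log|z-\eta_j|^2\big)''=P_j^2-\frac{1+|\eta_j|^2}{|z-\eta_j|^2}.$$
Summing gives $\ell'\le P^2$, and hence $|\ell'|\le2P^2-\ell'$. Another integration by parts, with Step 3, yields
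$$\int|\ell'||g|^2\le2\|Pg\|^2+\int\ell\,(|g|^2)'\le2\|Pg\|^2+\|\ell g\|^2.\tag{B.4}$$

**Step 5: The reflection coefficient.** The polynomial $\varphi_k-\gamma_ky$ vanishes at $0$, so it is $w$-orthogonal to $y$. Since $\bar\varphi_k=e^{-ik\theta}y$ on the circle,
$$\bar\gamma_k=\langle y,\varphi_k\rangle_w=\int e^{-ik\theta}wy^2.$$
It follows that $\int e^{-ik\theta}(wy^2)''=-k^2\bar\gamma_k$. Moreover, $y''+k^2y$ has degree less than $k$, so
$$\int e^{-ik\theta}wyy''=\langle y'',\varphi_k\rangle_w=-k^2\bar\gamma_k.$$
Subtracting twice the second integral from the first removes $y''$:
$$k^2\bar\gamma_k=\int e^{-ik\theta}\big(w''y^2+4w'yy'+2w(y')^2\big).$$
In terms of $g$, this is
$$k^2\bar\gamma_k=\int e^{-ik\theta}\Big(\ell'g^2-\tfrac12\ell^2g^2+2\ell gg'+2(g')^2\Big).$$
By Step 3, the last three terms contribute at most $(\frac12+1+\frac12)\|\ell g\|^2$. With (B.4) and (B.3),
$$k^2|\gamma_k|\le2\|Pg\|^2+3\|\ell g\|^2\le3s(2k+s).$$
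For $k\ge3s$ this gives $|\gamma_k|\le7s/k$. For $k<3s$, use $|\gamma_k|<1$. ∎

## Appendix C. From reflection coefficients to exclusion

### C.1. A pointwise bound inside the disc

**Proposition C.1.** *Let $a$ and $B$ be as in (3.1), let $k\ge0$, and let $N=k+s+1$. For $\rho=|z|<1$,*
$$|a(z)\varphi_k(z)|\le\frac{50s}N\,|B(z)|\,\frac{1-\rho^N}{1-\rho}.$$

*Proof.* The quotient $h=a/B$ is a polynomial of degree at most $s$, with $|h|=|a|$ on the circle. It suffices to bound $|h(z)\varphi_k(z)|$.

**Short records.** If $k<49s$, then $N\le50s$. The polynomial $h\varphi_k$ has norm $1$, so its coefficients have modulus at most $1$. The claim follows.

**Long records: the ratio $\varphi_k/\varphi_k^*$.** Let $k\ge49s$ and $\delta=1-\rho$. For $j\ge1$, put $\beta_j=\varphi_j(z)/\varphi_j^*(z)$. Then $|\beta_j|<1$ by (3.3), and (3.2) gives, for $j\ge2$,
$$\beta_j=\frac{z\beta_{j-1}+\gamma_j}{1+\bar\gamma_jz\beta_{j-1}}.$$
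For $j>k/2$, Theorem 4.5 gives $|\gamma_j|\le\varepsilon:=14s/k\le2/7$. For these $j$,
$$|\beta_j|\le\frac{\rho|\beta_{j-1}|+\varepsilon}{1+\varepsilon\rho|\beta_{j-1}|}.$$
Set $T_j=\delta|\beta_j|/(1-|\beta_j|)$ and $Q=(1+\varepsilon)/(1-\varepsilon)$. The last inequality becomes
$$T_j\le\rho\,\frac{QT_{j-1}}{1+T_{j-1}}+\delta\,\frac{Q-1}2\le\max\Big\{\frac{QT_{j-1}}{1+T_{j-1}},\ \frac{Q-1}2\Big\}.$$

The numbers $t_i=(Q-1)/(1-Q^{-i})$ satisfy
$$t_1=Q,\qquad t_{i+1}=\frac{Qt_i}{1+t_i},\qquad Q-1\le t_i\le Q-1+\frac1i.$$
By induction, $T_{\lfloor k/2\rfloor+i}\le t_i$ for $i\ge1$. Take $i=\lceil k/2\rceil$. Since $Q-1\le\frac{14}5\varepsilon$ and $N\le\frac{51}{49}k$,
$$T_k\le\frac{39.2\,s+2}k\le\frac{50s}N.$$
Equivalently, $|\beta_k|\le R/(1+R)$, where $R=50s/(N\delta)$.

**Long records: the size of $h\varphi_k$.** The polynomials $h\varphi_j$, $j<k$, are orthonormal in $\Pi_{N-1}$. Bessel's inequality gives $\sum_{j<k}|h(z)\varphi_j(z)|^2\le\sum_{i<N}\rho^{2i}$. By (3.3),
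$$|h(z)\varphi_k(z)|^2\le(1-\rho^{2N})\frac{|\beta_k|^2}{1-|\beta_k|^2}\le\nu(2-\nu)\frac{R^2}{1+2R},\qquad\nu:=1-\rho^N.$$
Since $\rho^N\le(1+N\delta)^{-1}$, we have
$$\nu(1+R)\ge\frac{N\delta+50s}{1+N\delta}\ge1.$$
This says that $2-\nu\le\nu(1+2R)$. Hence $|h(z)\varphi_k(z)|\le\nu R$, as required. ∎

### C.2. Proof of Theorem 4.3

Let $z\in\sigma_n$ with $\rho=|z|<1$. Since $D(z)\ne0$, Lemma 4.1 forces $n\ge s$. By (4.1) and Proposition C.1,
$$\frac{1-\rho^N}{N|1-z|}\le\frac{|D(z)|}N=\kappa_k|a(z)\varphi_k(z)|\le\kappa_k\frac{50s}N|B(z)|\frac{1-\rho^N}{1-\rho}.$$
Jensen's inequality and Jensen's formula, applied to the monic polynomial $a\Phi_k$, give
$$\kappa_k^{-1}=\|a\Phi_k\|\ge\exp\int\log|a\Phi_k|\ge M.$$
The two displays prove the theorem. ∎

### C.3. The lower bound in Theorem 4.4

Let $z\in\sigma_n$, $d=|z-\lambda|$ and $\delta=1-|\lambda|$. Note that $\delta\le|1-\lambda|$. If $d\ge\delta$, there is nothing to prove. Otherwise
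$$1-|z|\ge\delta-d>0,\qquad|1-z|\le2|1-\lambda|,\qquad|B(z)|\le\frac d{|1-\bar\lambda z|}\le\frac d\delta.$$
Theorem 4.3 gives $100s|1-\lambda|\,d\ge\delta(\delta-d)$. Hence
$$d\ge\frac{\delta^2}{100s|1-\lambda|+\delta}\ge\frac{\delta^2}{101(r+1)|1-\lambda|}.\qquad∎$$

## Appendix D. On long records with a fixed spectrum

### D.1. An expansion of $q_n$

Let $\tilde a$ be the monic polynomial obtained from $a$ by replacing each growing zero $\lambda_i$ with $1/\bar\lambda_i$. Let $\tilde q_n$ be the projection of $z^n$ onto the multiples of $\tilde a$ in $\Pi_n$. On the circle $|a|=M|\tilde a|$, so the two weights have the same $\Phi_k$. Since $q_n=a\Phi_k/\|a\Phi_k\|^2$, and similarly for $\tilde q_n$,
$$q_n=G\,\tilde q_n,\qquad G(z)=M^{-2}\prod_{|\lambda_i|>1}\frac{z-\lambda_i}{z-1/\bar\lambda_i}.$$

Let $\omega_0=1,\omega_1,\dots$ be the zeros of $\tilde a$ on the circle; they are simple. Let $\tilde B$ be the Blaschke product of its zeros in the open disc, with multiplicity. Define
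$$D_j(z)=D(\bar\omega_jz),\qquad K_j(z)=\frac{1-\overline{\tilde B(\omega_j)}\tilde B(z)}{1-\bar\omega_jz}.$$

The next lemma is a version, for polynomial weights, of the asymptotics in [9]. We derive the form we need by projecting onto reproducing kernels, a device also used in [1].

**Lemma D.1.** *There are $\varrho<1$, numbers $x_j=\omega_j^n/N+O(N^{-2})$ and polynomials $h_n\in\Pi_n$ such that*
$$\tilde q_n=z^n-\sum_jx_jD_j+h_n,\qquad\Big\|h_n-\sum_jx_jK_j\Big\|_1=O(\varrho^n).\tag{D.1}$$
*In particular, $\|h_n\|_1=O(1/N)$.*

*Proof.* The subspace $\mathcal K=H^2\ominus\tilde BH^2$ of the Hardy space is finite-dimensional. It consists of rational functions without poles in the closed disc. So for some $\varrho<1$, the Taylor coefficients of index at least $n$ of any $f\in\mathcal K$ have total modulus $O(\varrho^n\|f\|)$. Also $K_j\in\mathcal K$, and $\langle f,K_j\rangle=f(\omega_j)$ for $f\in\mathcal K$.

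A polynomial in $\Pi_n$ is divisible by $\tilde a$ exactly when it is orthogonal to $\mathcal K$ and to every $D_j$. Hence the identity in (D.1) holds for some numbers $x_j$, with $h_n$ the degree-$n$ truncation of some $F\in\mathcal K$. Write $|x|=\max_j|x_j|$.

Pairing that identity with the elements of $\mathcal K$ gives
$$\Big\|F-\sum_jx_jK_j\Big\|=O\big(\varrho^n(1+|x|+\|F\|)\big).$$
Thus $\|F\|=O(|x|+\varrho^n)$. Next, evaluate the identity at $\omega_i$. Since $D_i(\omega_i)=N$ and $D_j(\omega_i)=O(1)$ for $j\ne i$,
$$Nx_i=\omega_i^n+O(|x|+\varrho^n).$$
This gives $|x|=O(1/N)$, and then the formula for $x_i$. The estimate for $h_n$ follows because all norms on $\mathcal K$ are equivalent. ∎

### D.2. The upper bound in Theorem 4.4

We use $r-1$ neutral eigenvalues close to the point of the circle nearest $\lambda$, and choose $n$ to align their phases.

Take $\Lambda=\{\lambda,\omega_1,\dots,\omega_{r-1}\}$ with distinct unimodular $\omega_j\ne1$. A diagonal linear system observed through its coordinates realizes this spectrum. Here $G=1$ and
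$$\tilde B=B=\frac{z-\lambda}{1-\bar\lambda z},\qquad K_0=\frac{1-|\lambda|^2}{(1-\lambda)(1-\bar\lambda z)}.$$
Lemma D.1 gives, locally uniformly in the open disc,
$$D+Nq_n=K_0(z)-B(z)\sum_{j=1}^{r-1}\frac{\omega_j^n\,\overline{B(\omega_j)}}{1-\bar\omega_jz}+o(1).\tag{D.2}$$

Write $\lambda=|\lambda|\omega$ with $|\omega|=1$. Choose a unimodular $c$ such that
$$t:=\frac{1-|\lambda|^2}{(r-1)\,c\,\omega\,(1-\lambda)}>0.$$
The non-constant function $K_0-(r-1)cB/(1-\bar\omega z)$ vanishes when $z-\lambda=t\omega(1-\bar\omega z)$, that is, at
$$z_*=\lambda+\omega\,(1-|\lambda|)\frac t{1+t}.$$
This point is in the open disc, and $|z_*-\lambda|\le2(1-|\lambda|)^2/\big((r-1)|1-\lambda|\big)$.

Now choose the $\omega_j$ near $\omega$, with their arguments and $2\pi$ rationally independent. By Kronecker's theorem, there is a sequence of $n$ along which $\omega_j^n\overline{B(\omega_j)}\to c$ for all $j\ge1$. Along it, (D.2) converges to
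$$K_0-cB\sum_{j\ge1}(1-\bar\omega_jz)^{-1}.$$
By Hurwitz's theorem, this limit has a zero as close to $z_*$ as we wish, provided the $\omega_j$ are close enough to $\omega$. By the same theorem and (4.1), that zero is a limit of μDMD eigenvalues. Hence $\Delta_r(\lambda)\le|z_*-\lambda|$. ∎

### D.3. Proof of Theorem 4.6

Decaying eigenvalues are covered by Theorem 4.4. For the others, we study the zeros of $D/N+G\tilde q_n$. Lemma D.1 gives $|h_n(z)|=O(\max(1,|z|)^n/N)$.

**Growing eigenvalues.** On a small fixed disc about $\lambda$, the functions $z^{-n}D_j$ are bounded. Hence
$$z^{-n}(D/N+G\tilde q_n)=G+O(1/N).$$
Since $G$ has a simple zero at $\lambda$, Rouché's theorem gives an eigenvalue within $O(1/N)$ of it.

**Neutral eigenvalues.** Let $\lambda=\omega_i\ne1$, and put $z=\lambda e^{\xi/N}$ with $|\xi|\le1$. Then $D_j(z)=O(1)$ for $j\ne i$, while $D_i(z)/N=(e^\xi-1)/\xi+O(1/N)$. Therefore
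$$D/N+G\tilde q_n=G(\lambda)\lambda^n\Big(e^\xi-\frac{e^\xi-1}\xi\Big)+O(1/N).$$
The bracket equals $\xi/2+O(\xi^2)$, and $G(\lambda)\ne0$. Rouché's theorem gives a zero with $\xi=O(1/N)$, so $z-\lambda=O(N^{-2})$. ∎

### D.4. Proof of Theorem 4.7

Here $G=1$, $\tilde B=B$ is non-constant, and $1$ is the only zero of $a$ on the circle. The eigenvalues are the zeros of $f_n=(D/N+q_n)/x_0$. By Lemma D.1,
$$f_n=\frac{z^n}{x_0}+K_0+t_nD+e_n,\tag{D.3}$$
where $1/x_0=N+O(1)$, $t_n=O(1/N)$ and $\|e_n\|_1=O(N\varrho^n)$.

**Moduli.** The difference $f_n-z^n/x_0$ lies in $\Pi_n$ and has bounded $\|\cdot\|_1$ norm. A zero of $f_n$ therefore satisfies $N|z|^n\le C\max(1,|z|^n)$. For large $n$, this forces $|z|^n\le C/N$, which gives the lower bound on $1-|z|$.

Put $\rho_n=1-2\log n/n$. For $|z|\le\rho_n$ we have $|z|^n\le n^{-2}$, and (D.3) gives
$$(1-z)f_n(z)=1-\overline{B(1)}B(z)+O(1/n).$$
A non-constant Blaschke product satisfies $1-|B(z)|\ge c(1-|z|)$ for some $c>0$. The main term thus has modulus at least $2c\log n/n$, and
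$$f_n(z)=\frac{1-\overline{B(1)}B(z)}{1-z}\,(1+o(1))\quad\text{uniformly for }|z|\le\rho_n.\tag{D.4}$$
In particular, this disc contains no zeros.

**Arguments.** Apply the argument principle to the region $\rho_n\le|z|\le1$, $\theta_1\le\arg z\le\theta_2$. We take $\theta_2-\theta_1\le2\pi$, with no zeros on the radial sides.

On the outer arc, $f_n=(z^n/x_0)(1+O(1/N))$, so the argument changes by $n(\theta_2-\theta_1)+O(1)$. On the inner arc it changes by $O(1)$, because the numerator and denominator in (D.4) have positive real parts.

For a radial side at angle $\theta$ we use Backlund's argument [14, §9.4]. Put
$$F(\tau)=\frac{f_n\big(e^{i\theta}(1-\tau(1-\rho_n))\big)}{f_n(e^{i\theta})}.$$
Then $F(0)=1$, and $|F(\tau)|=O(n^4)$ for $|\tau|\le2$. By Jensen's formula, the polynomial $\frac12\big(F(\tau)+\overline{F(\bar\tau)}\big)$ has $O(\log n)$ zeros in $|\tau|\le1$. So $\operatorname{Re}F$ vanishes $O(\log n)$ times on $[0,1]$. On each interval where it does not vanish, $\arg F$ changes by at most $\pi$.

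The sector therefore contains $n(\theta_2-\theta_1)/2\pi+O(\log n)$ eigenvalues, uniformly in $\theta_1$ and $\theta_2$. List the eigenvalues by increasing argument in $[0,2\pi)$. The $j$-th has argument $2\pi j/N+O(\log n/n)$. Together with the bounds on the moduli, this completes the proof. ∎
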